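# A Quasi-linear Augmented Direct Solver for Biharmonic Problems with Rough High-Contrast Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a direct solver for finite difference discretizations of $-\Delta(\alpha\Delta u)+\beta\Delta u=f$ in two and three dimensions. It needs no regularity of $\alpha$, and its cost depends on the size of the coefficients only through a logarithm. The interior stencil is the standard or the fourth-order compact one on a uniform grid of $n$ points, the boundary is Lipschitz, and the boundary closure is any local one. Suppose that the coefficient bounds, the norm of the inverse Schur complement and the inverse tolerance are polynomial in $n$. For $\beta=0$, the solver then uses four FFT Poisson solves and one sparse factorization, and takes $O(n\log n)$ operations in exact arithmetic, with Strassen multiplication in three dimensions. For variable $\beta\ge0$, with $h^2\beta/\alpha\le4$ if the stencil is compact, a randomized version takes $n\log^{O(1)}n$ operations. For two classical clamped schemes with constant $\beta\ge0$, we prove the required Schur complement bound for every positive $\alpha$ that is polynomially bounded above and below. Finally, we show that the three-dimensional problem encodes general sparse $\{0,\pm1\}$ linear systems if a rough zeroth-order term or an arbitrary domain is allowed.

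**Highlights**

- The boundary Schur complement is solved directly, with no assumption on iteration counts.
- For $\beta=0$, one space, independent of $\alpha$, reproduces the Schur complement with exponential accuracy.
- Classical clamped schemes with $\beta=0$ and polynomial contrast cost $O(n\log n)$ operations.
- Two natural extensions are shown to encode general sparse systems.

## 1. Introduction

Fourth-order operators with a variable leading coefficient arise in models of heterogeneous plates and as linearizations of $p$-biharmonic problems. We consider
$$
-\Delta(\alpha\Delta u)+\beta\Delta u=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad d=2,3, \tag{1}
$$
with clamped boundary conditions. The coefficient $\alpha$ may change by many orders of magnitude between neighboring grid points. We call $\max\alpha/\min\alpha$ its contrast.

For the second-order operator $\nabla\cdot\alpha\nabla$, such coefficients do not obstruct fast solution. The standard difference system is diagonally dominant, and Spielman and Teng [2] solve it in nearly linear time for every positive $\alpha$. Discretizations of (1) are not diagonally dominant, and several slightly larger matrix classes are as hard as general sparse systems [3]. We know of no nearly linear bound for the clamped problem with an arbitrary coefficient of polynomial contrast, even on a cube. Existing solvers fall into two categories.

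The first category is iterative. Glowinski and Pironneau [4] took the boundary values of $\Delta u$ as unknowns and reduced the problem to a boundary equation. Efficient preconditioners are known for constant coefficients [5, 6, 7]. When these are used for variable $\alpha$, the standard conjugate gradient bound grows like the square root of the contrast. Aksoylu and Yeter [8] remove this dependence for island-shaped coefficients. Recently, Li, Pan, Qian and Wang [1] combined the boundary reduction with a fourth-order compact scheme and matrix-free GMRES, and solved problems on $1024^3$ grids. They assume smooth coefficients, and they point out that their $O(n\log n)$ estimate is conditional on bounded iteration counts. That estimate is the starting point of this work.

The second category is direct. Nested dissection [9] is insensitive to the coefficient, but costs $O(n^{(d-1)\omega/d})$, where $\omega$ is the exponent of matrix multiplication. In three dimensions this is $O(n^2)$ with classical elimination, and no value of $\omega$ brings it below $n^{4/3}$. Multilevel factorizations [10] are nearly linear for rough coefficients, but their constants depend on the ellipticity bounds. Low-rank estimates with logarithmic dependence on the contrast have been studied for second-order equations [11]. For integral equations with smooth kernels on surfaces, recursive skeletonization [12] handles $m$ unknowns in about $m^{3/2}$ operations.

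Our approach rests on the position of $\alpha$ in (1). For $\beta=0$, the coefficient enters the boundary Schur complement only as a weight between two discrete harmonic functions. Both can be approximated without knowing $\alpha$, although $u$ itself cannot. The main contributions are as follows.

- For $\beta=0$, we reduce the Schur complement system to a sparse system on a graph of dimension $d-1$, assembled from local moments of $1/\alpha$. The total cost is $O(n\log n)$ when the coefficient bounds, the stability constant and the inverse tolerance are polynomial in $n$ (Theorem 1).
- For rough $\beta\ge0$, with $h^2\beta/\alpha\le4$ in the compact case, polylogarithmically many decoupled solves with random boundary data suffice. The cost is $n\log^{O(1)}n$ under the same conditions (Theorem 2). For two classical clamped schemes with constant $\beta$, we prove the stability bound as well (Corollary 1).
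- In three dimensions, adding a rough term $\gamma u$ or dropping the hypothesis on the boundary makes the problem encode general sparse systems (Theorem 3).

Several tools are borrowed. Our polynomial space is a grid version of the boundary concentrated finite elements of Khoromskij and Melenk [13], whose analysis assumes analytic coefficients. The local rank estimate uses the iteration of Bebendorf and Hackbusch [14]. Local approximation spaces and their random sampling come from [15, 16, 17]. The hardness reduction is in the spirit of [3]; see also [18].

Section 2 describes the solver and Section 3 analyzes it. Section 4 gives applications and the hardness result, and Section 5 concludes. Three auxiliary lemmas are proved in the appendix.

## 2. The augmented direct solver

### 2.1 Augmented method

Let $d\in\{2,3\}$, $N\ge2$, $B=\{1,\dots,N\}^d$, $n=N^d$ and $h=1/(N+1)$. A point $x\in B$ represents the point $hx$ of the unit cube, which contains $\Omega$. Grid functions are extended by zero, and coefficients are identified with diagonal matrices. Distances are taken in the maximum norm. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|W\|_X$ for the Euclidean norm over a set $X$.

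Put $\partial_iW(x)=W(x+e_i)-W(x)$ and $D_iW(x)=2W(x)-W(x+e_i)-W(x-e_i)$. For $\theta\in\{0,1\}$ define the following matrices on $B$:
$$
D=\sum_iD_i,\qquad L=D-\frac\theta6\sum_{i<j}D_iD_j,\qquad M=I-\frac\theta{12}D .
$$
The choice $\theta=0$ gives the standard scheme, and $\theta=1$ gives the fourth-order compact scheme. The $D_i$ commute and have spectrum in $[N^{-2},4-N^{-2}]$. Hence
$$
N^{-2}\le D\le12,\qquad \tfrac13D\le L\le D,\qquad \tfrac14N^{-2}\le M\le I. \tag{2}
$$
A *Poisson solve* is an application of $G=L^{-1}$. It costs $O(n\log n)$ by sine transforms.

With $v=\alpha\Delta u$, the interior discretization of (1) is
$$
LU+MaV=0,\qquad KV=h^2Mf,
$$
where $a=h^2/\alpha$, $c=h^2\beta/\alpha$ and $K=L+Mc$. We assume throughout that
$$
c\ge0,\qquad \theta c\le4. \tag{3}
$$
For $\theta=1$, the second condition makes the off-diagonal entries of $K$ nonpositive. Lemma 3 below shows that $K$ is invertible.

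Boundary conditions are imposed through a vector $\mathbf q$ of $n_q$ augmented variables. With $X=(U,V)$ and $\mathbf z=(X,\mathbf q)$, the system $\mathcal A\mathbf z=F$ reads
$$
\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}X\\ \mathbf q\end{bmatrix}
=\begin{bmatrix}F_1\\F_2\end{bmatrix},
\qquad
A_{11}=\begin{bmatrix}L&Ma\\0&K\end{bmatrix}. \tag{4}
$$
Its Schur complement is $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. We make three assumptions, with constants $C_0\ge1$ and $\kappa\ge2$.

**(A1) Thin boundary.** A set $\Sigma\subset B$ is given that contains the outermost layer of $B$. For $1\le\ell\le\rho$, the part of $\Sigma$ in any cube of side $\rho$ can be covered by $C_0(\rho/\ell)^{d-1}$ cubes of side $\ell$.

**(A2) Local closure.** Each augmented variable and each augmented equation is attached to a point of $\Sigma$, at most $C_0$ of each per point. The nonzero rows of $A_{12}$ and the nonzero columns of $A_{21}$ belong to points of $\Sigma$. Entries of $A_{12},A_{21},A_{22}$ vanish when their two points are more than $C_0$ apart.

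**(A3) Bounds.** The matrix $S$ is invertible, and $a$, $c$, $A_{12}$, $A_{21}$, $A_{22}$ and $S^{-1}$ have norm at most $\kappa$.

The grid points within a bounded number of mesh widths of a Lipschitz boundary, together with the outermost layer, satisfy (A1) uniformly in $N$. We assume no symmetry or definiteness of the closure, and no regularity of $a$ or $c$.

### 2.2 Reduction to a coefficient-independent space

Fix powers of two $p<N$ and $\lambda\ge4$. The first will be logarithmic in the data, and the second is an absolute constant chosen after Lemma 3.

Start from the cube $\{1,\dots,2^{\lceil\log_2N\rceil}\}^d$. Split a cube $Q$ of side $\ell(Q)$ into $2^d$ equal cubes whenever
$$
\ell(Q)>p\quad\text{and}\quad\operatorname{dist}(Q,\Sigma)\le\lambda\ell(Q).
$$
Discard cubes that miss $B$, and call the final cubes *leaves*. A leaf is *small* if its side is $p$, and *large* otherwise. Two leaves are *adjacent* if their distance is at most $p$.

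Write $Q_s$ for the set of lattice points within distance $s$ of $Q$. Since $\Sigma$ contains the outermost layer, a large leaf of side $\ell$ satisfies
$$
Q_{\lambda\ell}\subset B\setminus\Sigma. \tag{5}
$$

Let $\mathcal P$ be the space of grid functions that are, on each leaf, polynomials of degree less than $p$ in each variable. On a small leaf this is no restriction. Let the columns of $\Phi$ be the leafwise monomial basis of $\mathcal P$, omitting redundant degrees on leaves cut by the boundary of $B$. Put $\Phi_2=\operatorname{diag}(\Phi,\Phi)$.

For $c=0$, we replace the equation $S\mathbf q=\mathbf b$, where $\mathbf b=F_2-A_{21}A_{11}^{-1}F_1$, by
$$
\begin{bmatrix}\Phi_2^TA_{11}\Phi_2&\Phi_2^TA_{12}\\A_{21}\Phi_2&A_{22}\end{bmatrix}
\begin{bmatrix}\xi\\ \tilde{\mathbf q}\end{bmatrix}
=\begin{bmatrix}0\\ \mathbf b\end{bmatrix}. \tag{6}
$$
We denote the Schur complement of (6) by $\tilde S$.

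### 2.3 Efficient implementation

> **Algorithm 1** ($c=0$).
> 1. Compute $\mathbf b$ by two Poisson solves.
> 2. Build the leaves and assemble (6) from the moments of $a$.
> 3. Solve the normal equations of (6) by nested dissection.
> 4. Compute $\tilde X=A_{11}^{-1}(F_1-A_{12}\tilde{\mathbf q})$ by two Poisson solves, and return $(\tilde X,\tilde{\mathbf q})$.

For rough $c$, solutions of $KV=0$ need not be close to polynomials. We then sample the decoupled solver, and allow a different combination of the samples on each leaf. Put $T=A_{11}^{-1}A_{12}$ and $r=\min\{n_q,C_2p^{d+1}\}$, with $C_2$ from Lemma 6.

> **Algorithm 2** ($c\ge0$).
> 1. Draw an $n_q\times r$ standard Gaussian matrix $\Xi$. Compute $X_0\approx A_{11}^{-1}F_1$ and $Y\approx T\Xi$ by Lemma 7.
> 2. For $\xi=(\xi_Q)$, define $\Psi\xi$ leaf by leaf. On a large leaf it equals $Y_Q\xi_Q$, where $Y_Q$ consists of the rows of $Y$ in $Q$. On a small leaf, $\xi_Q$ is its vector of nodal values.
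> 3. By nested dissection, minimize over $\xi$ and $\mathbf q'$
> $$\|\mathcal A(X_0-\Psi\xi,\mathbf q')-F\|^2+4^{-p}\|\xi\|^2. \tag{7}$$
> 4. Return $(X_0-\Psi\xi,\mathbf q')$.

## 3. Complexity analysis

We count operations in exact arithmetic. Let $\omega\in(2,3]$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Positive definite matrices can then be inverted at the same cost, and $\omega=\log_27$ is admissible [19]. For a tolerance $0<\varepsilon\le1/2$, put
$$
\Lambda=\log(N\kappa/\varepsilon).
$$
Constants depend only on $C_0$ and $\omega$. The algorithms receive $\kappa$ and $\varepsilon$ as input.

**Theorem 1.** *Assume (A1)–(A3) and $c=0$. With a suitable $p=O(\Lambda)$, Algorithm 1 returns $\tilde{\mathbf z}$ with $\|\tilde{\mathbf z}-\mathbf z\|\le\varepsilon\|\mathbf z\|$ in*
$$
O\big(n\Lambda+N^{(d-1)\omega/2}\Lambda^{3\omega+1}\big) \tag{8}
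$$
*operations. If $\kappa/\varepsilon\le n^{O(1)}$, this is $O(n\log n)$, provided that $\omega<3$ when $d=3$.*

**Theorem 2.** *Assume (3) and (A1)–(A3). With a suitable $p=O(\Lambda)$, Algorithm 2 takes $n\Lambda^{O(1)}$ operations, using only classical matrix multiplication. With probability at least $1-\varepsilon$, its output satisfies $\|\tilde{\mathbf z}-\mathbf z\|\le\varepsilon\|\mathbf z\|$.*

In the proofs, $P$ denotes a quantity bounded by $(N\kappa/\varepsilon)^C$, with $C$ independent of $p$. We take $p$ to be the least power of two above $C_*\Lambda$. The constant $C_*$ is so large that $p\ge\max\{2C_0,\log_2N\}$ and each of the finitely many factors $P2^{-p}$ below is at most $\varepsilon$.

If this gives $p\ge N$, we replace both algorithms by dense elimination on the normal equations of (4). This costs $O(p^{3\omega})$. So we may assume $p<N$.

We need three auxiliary lemmas, whose proofs are in the appendix.

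**Lemma 1.** *The sides of adjacent leaves differ by a factor of at most two, and each leaf is adjacent to $O(1)$ others. For $\ell\le\rho$, at most $C(\rho/\ell)^{d-1}$ leaves of side $\ell$ meet a given cube of side $\rho$. In particular, the number of leaves is $n_L\le C(N/p)^{d-1}$.*

**Lemma 2.** *Consider a symmetric positive definite system with at most $k$ unknowns on each leaf. Suppose that it couples only leaves at distance at most two in the adjacency graph. Then it can be solved in $O(k^\omega n_L^{\omega/2}\log^{\omega+1}N)$ operations.*

**Lemma 3.** *Assume (3), and put $|W|_c^2=\langle(D+c)W,W\rangle$. Then*
$$
\langle KW,W\rangle\ge\tfrac16|W|_c^2,\qquad |\langle KW,W'\rangle|\le2|W|_c|W'|_c. \tag{9}
$$
*Let $Q$ be a cube, and let $s\ge0$ and $t\ge2$ be integers with $Q_{s+t}\subset B\setminus\Sigma$. If $KW=0$ on $Q_{s+t}$, then*
$$
\|\partial_iW\|_{Q_s}\le C_1t^{-1}\|W\|_{Q_{s+t}}, \tag{10}
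$$
*where $C_1\ge1$ is an absolute constant.*

We now fix $\lambda$ as a power of two with $\lambda\ge8eC_1$. For a large leaf of side $\ell$, we always use the step
$$
t=\lambda\ell/(4p).
$$
It is an integer and $t\ge2$, since $\ell\ge2p$. By (2), (9) and (A3), the norms of $A_{11}^{-1}$, $T$, $\mathcal A$ and $\mathcal A^{-1}$ are at most $P$.

### 3.1 The case $\beta=0$

Let $R$ be the coordinate projection onto $\Sigma$, and put $\tilde G=\Phi(\Phi^TL\Phi)^{-1}\Phi^T$. Then $\tilde GL$ is the $L$-orthogonal projection onto $\mathcal P$, and $0\le\tilde G\le G\le3N^2$.

**Lemma 4.** $\|(G-\tilde G)R\|=\|R(G-\tilde G)\|\le P2^{-p}$.

*Proof.* The two norms agree by symmetry. Let $\psi=GRg$, so that $L\psi=0$ off $\Sigma$. Fix a large leaf $Q$ of side $\ell$. By (5), $L\partial_i^j\psi=0$ on $Q_{\lambda\ell-j}$, and this set contains $Q_{(p-j)t}$ for $j<p$. Applying (10) with $c=0$ to $\psi,\partial_i\psi,\dots,\partial_i^{p-1}\psi$ gives
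$$
\|\partial_i^p\psi\|_Q\le(C_1/t)^p\|\psi\|.
$$

For a function $w$ on $\{0,\dots,\ell-1\}$, Newton's formula is
$$
w(j)=\sum_{k<p}\binom jk\partial^kw(0)+\sum_{k=0}^{j-p}\binom{j-1-k}{p-1}\partial^pw(k).
$$
The remainder is a convolution whose kernel has $\ell^1$ norm $\binom{\ell-1}p\le(e\ell/p)^p$.

Let $\Pi_i$ be the orthogonal projection, on $Q$, onto functions that are polynomials of degree less than $p$ in $x_i$. The two estimates give
$$
\|\psi-\Pi_i\psi\|_Q\le(4eC_1/\lambda)^p\|\psi\|\le2^{-p}\|\psi\|.
$$
Hence $\|\psi-\Pi_1\cdots\Pi_d\psi\|_Q\le d2^{-p}\|\psi\|$. On small leaves the approximation is exact. So there is $\pi\in\mathcal P$ with $\|\psi-\pi\|\le d\sqrt n\,2^{-p}\|\psi\|$.

Finally, $\tilde GRg=\tilde GL\psi$ is the best approximation of $\psi$ in the $L$-norm. By (2), $\|(G-\tilde G)Rg\|\le6N\|\psi-\pi\|$. Since $\|\psi\|\le3N^2\|g\|$, the lemma follows. ∎

The next lemma is the central step. It uses nothing about $a$ except its norm.

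**Lemma 5.** *If $c=0$, then $\|S-\tilde S\|\le P2^{-p}$.*

*Proof.* Both $A_{11}$ and its compression are block triangular, so
$$
A_{11}^{-1}=\begin{bmatrix}G&-GMaG\\0&G\end{bmatrix},\qquad
\Phi_2(\Phi_2^TA_{11}\Phi_2)^{-1}\Phi_2^T=\begin{bmatrix}\tilde G&-\tilde GMa\tilde G\\0&\tilde G\end{bmatrix}.
$$
By (A2), it suffices to compare these matrices after multiplying each block by $R$ on both sides. Lemma 4 handles the diagonal blocks. For the remaining block,
$$
R(GMaG-\tilde GMa\tilde G)R=\big[R(G-\tilde G)\big]MaGR+R\tilde GMa\big[(G-\tilde G)R\big].
$$
Each bracket has norm at most $P2^{-p}$, and the other factors have norm at most $P$. ∎

**Remark 1.** In the last identity, the error $G-\tilde G$ always stands next to $R$. We never need $\tilde G$ to be accurate on the rough function $MaV$. The interior values of $U$ are recovered only in the last step of Algorithm 1.

*Proof of Theorem 1.* By Lemma 5 and the choice of $p$, we have $\kappa\|S-\tilde S\|\le1/2$. Thus $\|\tilde S^{-1}\|\le2\kappa$, and (6) is nonsingular. The identities
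$$
\tilde{\mathbf q}-\mathbf q=\tilde S^{-1}(S-\tilde S)\mathbf q,\qquad \tilde X-X=-T(\tilde{\mathbf q}-\mathbf q)
$$
give $\|\tilde{\mathbf z}-\mathbf z\|\le P2^{-p}\|\mathbf q\|\le\varepsilon\|\mathbf z\|$.

It remains to count operations. Steps 1 and 4 cost $O(n\log n)$. The leaves are built in $O(n)$ operations from prefix sums of the indicator of $\Sigma$.

Assign each augmented variable and equation to the leaf containing its point, which is a small leaf. System (6) then has $O(p^d)$ unknowns per leaf and couples only equal or adjacent leaves. An entry of the $(Q,Q')$ block of $\Phi^TMa\Phi$ is a combination of $O(1)$ sums
$$
\sum_{y\in Q'\cap(Q-z)}a(y)\,(y+z)^\mu y^\nu,\qquad |z|\le1,
$$
restricted to $y$ and $y+z$ in $B$. Each sum runs over a box with sides at most $\ell=\ell(Q)$.

All moments $\sum a(y)y^\sigma$ with $\sigma_i\le2p-2$ over such a box can be computed by summing one coordinate at a time. This costs $O(p\ell^d+\dots+p^d\ell)=O(p\ell^d)$, since $\ell\ge p$. Summing over all leaves gives $O(np)$.

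Expanding $(y+z)^\mu$ then produces each block in $O(p^{3d})$ operations. The matrix $\Phi^TL\Phi$ is assembled in the same way. The closure blocks and the normal equations also cost $O(p^{3d})$ per leaf.

By Lemmas 1 and 2, the remaining cost is therefore
$$
O\big(n_Lp^{3d}+p^{d\omega}n_L^{\omega/2}\log^{\omega+1}N\big)=O\big(N^{(d-1)\omega/2}p^{3\omega+1}\big).
$$
This proves (8). The last assertion follows because $(d-1)\omega/2<d$ in the stated cases. ∎

### 3.2 Extension to $\beta\ge0$

Let $T_Q$ denote the rows of $T$, for both components, that belong to a leaf $Q$.

**Lemma 6.** *There is a constant $C_2$ with the following property. For each large leaf $Q$, there is a subspace of $\mathbb R^{n_q}$ of codimension at most $C_2p^{d+1}$ on which $\|T_Qq\|\le P2^{-p}\|q\|$.*

*Proof.* Let $\ell=\ell(Q)$. We first prove the following claim. Suppose that $W$ depends linearly on $q$, and that $KW=0$ on $Q_{s+pt}$ for every $q$, where $s+pt\le\lambda\ell$. Then $Cp^{d+1}$ linear conditions on $q$ ensure
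$$
\|W\|_{Q_s}\le2^{-p}\|W\|. \tag{11}
$$

Put $\sigma=\max\{1,\lfloor t/(4C_1)\rfloor\}$. For each $s'\in\{s,s+t,\dots,s+(p-1)t\}$, partition $Q_{s'}$ into $O(p^d)$ boxes with sides at most $\sigma$. Require $W$ to have mean zero on every box.

If $\sigma=1$, then $W=0$ on $Q_{s'}$. Otherwise, the discrete Poincaré inequality on each box and (10) give
$$
\|W\|_{Q_{s'}}^2\le\sigma^2\sum_i\|\partial_iW\|_{Q_{s'}}^2\le\tfrac14\|W\|_{Q_{s'+t}}^2 .
$$
Iterating proves (11). The claim also holds with $L$ in place of $K$, by taking $c=0$.

Now let $(U,V)=Tq$. Off $\Sigma$ we have $KV=0$ and $LU+MaV=0$. Recall that $pt=\lambda\ell/4$. The claim with $s=\lambda\ell/2$ gives a subspace on which
$$
\|V\|_{Q_{\lambda\ell/2}}\le P2^{-p}\|q\|.
$$
Write $U=U'+U''$ with $U'=-G\,\mathbf 1_{Q_{\lambda\ell/4}}MaV$. Since $M$ has stencil radius at most one, $\|U'\|\le P2^{-p}\|q\|$ on this subspace.

The function $U''$ depends linearly on $q$ and satisfies $LU''=0$ on $Q_{\lambda\ell/4}$. The claim with $s=0$ gives $\|U''\|_Q\le P2^{-p}\|q\|$ under $Cp^{d+1}$ further conditions. ∎

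We use the theorem of Spielman and Teng [2] in the following form. Let $H$ be a positive definite, symmetric, diagonally dominant $n\times n$ matrix with $O(n)$ nonzero entries. In $n\log^{O(1)}n$ operations and with probability at least $1/2$, one can compute $H^{-1}g$ with relative error at most $1/100$ in the $H$-norm.

**Lemma 7.** *Given $F_1$, one can compute $A_{11}^{-1}F_1$ with error at most $2^{-p}\|F_1\|$ in $n\Lambda^{O(1)}$ operations, with failure probability at most $\varepsilon/(2r+2)$.*

*Proof.* The matrix $H=D+c$ is diagonally dominant. Run the algorithm of [2] $O(\Lambda)$ times, and keep the output $W$ with the least value of $\langle HW,W\rangle-2\langle g,W\rangle$. This output has the least error in the $H$-norm, so the failure probability falls below any prescribed $1/P$.

To solve $KV=g$, iterate
$$
V\leftarrow V+\tfrac1{24}H^{-1}(g-KV).
$$
By (9), an exact step multiplies the squared error in $|\cdot|_c$ by at most $1-\frac1{72}+\frac1{144}=1-\frac1{144}$. The inexact application of $H^{-1}$ adds at most $\frac1{1200}$ times the error. Each step therefore contracts by a factor of at most $1-\frac1{400}$.

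Thus $O(\Lambda)$ steps give $V$ to the required accuracy. One Poisson solve then gives $U$. ∎

*Proof of Theorem 2.* With probability at least $1-\varepsilon/2$, all $r+1$ solves in Step 1 succeed.

For each large leaf, choose a matrix $O_Q$ with $r$ orthonormal columns such that $\ker O_Q^T$ lies in the subspace of Lemma 6. These matrices do not depend on $\Xi$, and the algorithm does not compute them. Each $O_Q^T\Xi$ is a standard Gaussian $r\times r$ matrix.

The norm of a row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as $|g|$ with $g$ standard normal, so it is less than $\tau$ with probability at most $\tau$. Take $\tau=\varepsilon/(4nr)$, use a union bound over rows and leaves, and apply Markov's inequality to the squared Frobenius norm of $\Xi$. With total probability at least $1-\varepsilon$,
$$
\|(O_Q^T\Xi)^{-1}\|\le P\ \text{ for all large }Q,\qquad \|\Xi\|\le P,\qquad \|Y-T\Xi\|\le P2^{-p}.
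$$

On this event we construct a competitor in (7). The exact solution satisfies $X=A_{11}^{-1}F_1-T\mathbf q$. Take $\mathbf q'=\mathbf q$, and put
$$
\xi_Q=T_Q\mathbf q\ \text{ on small leaves},\qquad
\xi_Q=(O_Q^T\Xi)^{-1}O_Q^T\mathbf q\ \text{ on large leaves}.
$$
Then $\|\xi\|\le P\|\mathbf q\|$. On a large leaf, $\Xi\xi_Q-\mathbf q\in\ker O_Q^T$ and
$$
Y_Q\xi_Q-T_Q\mathbf q=(Y-T\Xi)_Q\,\xi_Q+T_Q(\Xi\xi_Q-\mathbf q).
$$
Both terms are at most $P2^{-p}\|\mathbf q\|$ in norm. Hence $\|X_0-\Psi\xi-X\|\le P2^{-p}\|\mathbf z\|$, and the minimum of (7) is at most $(P2^{-p}\|\mathbf z\|)^2$. Since $\|\mathcal A^{-1}\|\le P$, the output has error at most $P2^{-p}\|\mathbf z\|\le\varepsilon\|\mathbf z\|$.

The normal matrix of (7) is positive definite, because $\xi$ is penalized and $\mathcal A$ is nonsingular. There are $O(p^{d+1})$ unknowns per leaf. The columns belonging to a leaf are supported within distance $C_0\le p/2$ of it, so only equal or adjacent leaves are coupled.

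Assembly therefore costs $O(np^{2d+2})$. Lemma 2 with $\omega=3$ costs $n\Lambda^{O(1)}$, since $n_L^{3/2}\le Cn$. Step 1 costs $n\Lambda^{O(1)}$ by Lemma 7. ∎

## 4. Applications and limits of the method

### 4.1 The augmented compact scheme

Consider the scheme of [1] on the unit square or cube, with equal mesh sizes and any set of clamped faces. Its augmented variables are the values of $v$ on those faces. Attach each of them to the neighboring interior point.

The closure reads three layers of $U$. So (A1) and (A2) hold with $\Sigma$ equal to the three outermost layers of $B$. All blocks are polynomially bounded in $N$ and in the bounds on $\alpha$, $1/\alpha$ and $\beta$.

Theorems 1 and 2 therefore apply whenever (3) holds and $S$ is invertible. Smoothness and bounded iteration counts are no longer needed, and $\|S^{-1}\|$ enters only through its logarithm. We do not prove a bound on $\|S^{-1}\|$ for this nonsymmetric closure.

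### 4.2 Symmetric closures

For symmetric closures, polynomial stability holds for every positive coefficient and for both stencils.

**Lemma 8.** *Let $\kappa_0\ge2$ and $\kappa_0^{-1}\le\alpha\le\kappa_0$, and let $\beta\in[0,\kappa_0]$ be constant. Suppose that*
$$
A_{12}=\begin{bmatrix}0\\-h^2MJ^T\end{bmatrix},\qquad A_{21}=\begin{bmatrix}J&0\end{bmatrix},\qquad A_{22}=-E,
$$
*where $E$ is symmetric positive semidefinite, and $J$, $E$ and $(E+JJ^T)^{-1}$ have norm at most $\kappa_0$. Then (A3) holds with $\kappa=(N\kappa_0)^C$.*

*Proof.* Put $\mathcal L=h^{-2}M^{-1}L$ and $\mathcal H=\mathcal L\alpha\mathcal L+\beta\mathcal L$. By (2), $\mathcal H$ is positive definite and $\|\mathcal H\|\le(N\kappa_0)^C$.

The equation $LU+MaV=0$ gives $V=-\alpha\mathcal LU$, and then $KV=-h^2M\mathcal HU$. Consequently,
$$
-S=E+J\mathcal H^{-1}J^T\ge\min\{1,\|\mathcal H\|^{-1}\}\,(E+JJ^T).
$$
The other bounds in (A3) are immediate. ∎

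**Corollary 1.** *Let $\alpha$ and $\beta$ be as in Lemma 8, and let $\Delta_h$ be the five- or seven-point Laplacian. Consider*
$$
-\Delta_h(\alpha\Delta_hU)+\beta\Delta_hU=f
$$
*with either of the following clamped closures.*

*(a) The domain is the unit square or cube, $U=0$ on its boundary, and ghost values are obtained by even reflection, as in [20].*

*(b) The domain $\Omega$ is Lipschitz, and $\Omega_h=\{x\in B:hx\in\Omega\}$ avoids the outermost layer of $B$. The equation holds on $\Omega_h$, and $U=0$ elsewhere.*

*Put $\Lambda=\log(N\kappa_0/\varepsilon)$. If $\beta=0$, then $U$ can be computed with relative error $\varepsilon$ at the cost (8). If $\beta>0$, this can be done in $n\Lambda^{O(1)}$ operations with probability at least $1-\varepsilon$. The constants depend on the domain, but not on $\alpha$ or $\beta$.*

*Proof.* Take $\theta=0$, $F_1=(0,h^2f)$ and $F_2=0$. With the blocks of Lemma 8, system (4) becomes
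$$
\mathcal HU+J^T\mathbf q=-f,\qquad JU=E\mathbf q.
$$

For (a), index $\mathbf q$ by the boundary points $x_0$ that have a neighbor $x\in B$ along a grid line. Put $(JU)(x_0)=U(x)$ and $E=\operatorname{diag}\big(h^4/(2\alpha(x_0))\big)$. Reflection gives $\Delta_hU(x_0)=2U(x)/h^2$, so these equations are exactly the scheme.

For (b), let $J$ be the restriction to the points of $B\setminus\Omega_h$ within distance two of $\Omega_h$. Take $E=0$ and extend $f$ by zero. The stencil of $\mathcal H$ has radius two, so the solution of the scheme, extended by zero, solves the system.

In both cases (A1) and (A2) hold, and Lemma 8 applies with $\kappa_0$ replaced by $(N\kappa_0)^C$. Moreover, $\|\mathbf z\|\le(N\kappa_0)^C\|U\|$. Apply Theorem 1 or 2 with tolerance $\varepsilon(N\kappa_0)^{-C}$. ∎

### 4.3 Zeroth-order terms and arbitrary domains

Our proofs use the triangular form of $A_{11}$ and the thinness of $\Sigma$. We now show what happens without them. Let $d=3$, and let $\alpha$ and $\gamma$ take only the two values $\delta$ and $1$. Consider two problems:

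- **(P1)** $U=0$ on the two outermost layers of $B$, and $(D\alpha D+\gamma)U=f$ elsewhere.
- **(P2)** $U=0$ outside an arbitrary given subset of $B$, and $D\alpha DU=f$ on that subset.

**Theorem 3.** *Let $m,\kappa\ge2$. Let $A$ be an $m\times m$ matrix with entries in $\{0,\pm1\}$, at most six nonzero entries in each row and column, and $\|A^{-1}\|\le\kappa$. Given $b$ and $0<\varepsilon\le1/2$, one can construct in $O(m^{3/2})$ operations an instance of either (P1) or (P2), as desired, with $n=O(m^{3/2})$ and $\delta=(m\kappa/\varepsilon)^{-C}$. Every solution of that instance with relative error at most $\delta$, restricted to $m$ specified points, approximates $A^{-1}b$ with relative error at most $\varepsilon$.*

A solver of cost $n\log^{O(1)}(n/\delta)$ for either problem would thus solve all these systems in $m^{3/2}\log^{O(1)}(m\kappa/\varepsilon)$ operations. We know of no such algorithm.

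*Proof.* We use the following theorem of Eades, Symvonis and Whitesides [21]. A graph with $O(m)$ vertices and maximum degree six can be drawn, in $O(m^{3/2})$ operations, in a lattice cube of side $O(\sqrt m)$, with edges drawn as lattice paths that meet only at common endpoints.

Apply this to the bipartite graph of $A$, dilate the drawing by 12, and place it in $B$ away from the two outermost layers. After dilation, two points of the drawing are lattice neighbors only if they are consecutive on a path. The entry $A_{ij}$ corresponds to a path $y_0,\dots,y_k$ from column vertex $j$ to row vertex $i$, where $k\ge12$ is even.

We select a set $\mathcal F$ of free points and a set $\mathcal E$ of equation points. We consider functions $U$ supported in $\mathcal F$, and prescribe $DU$ on $\mathcal E$. Column vertices belong to $\mathcal F$ only, and row vertices to $\mathcal E$ only.

Each path is covered from $y_0$ to $y_{k-1}$ by links of three types. A link starts at a free point $y_s$, adds one point to each set, and imposes $DU=0$ at its equation point.

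| Link | New free point | New equation point | Resulting relation |
|---|---|---|---|
| $\mathsf R$ | $y_{s+2}$ | $y_{s+1}$ | $U(y_{s+2})=-U(y_s)$ |
| $\mathsf D$ | $y_{s+1}$ | $y_{s+1}$ | $U(y_{s+1})=U(y_s)/6$ |
| $\mathsf U$ | $y_{s+1}$ | $y_s$ | $U(y_{s+1})=6U(y_s)$ |

The last two relations hold when the link lies between two links $\mathsf R$. The words
$$
\mathsf{RD}\,\mathsf R^{(k-4)/2}\qquad\text{and}\qquad\mathsf{RDRURD}\,\mathsf R^{(k-10)/2}
$$
both have total length $k-1$. They multiply $U(y_0)$ by $\pm1/6$, with opposite signs. Choose the word for which $U(y_{k-1})=-A_{ij}U(y_0)/6$.

Let $\hat b$ equal $b_i/6$ at row vertex $i$ and zero elsewhere. The equations $DU=\hat b$ on $\mathcal E$ form a square system with matrix $D_{\mathcal{EF}}$. They say that the values $x$ at the column vertices satisfy $Ax=b$. Call the solution $U^*$.

All cumulative factors along a path are $\pm1$ or $\pm1/6$. Hence $\|U^*\|\le\sqrt n\|x\|$. For a general right-hand side, substitution along the paths followed by a solve with $A$ gives $\|D_{\mathcal{EF}}^{-1}\|\le(m\kappa)^C$.

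Set $\alpha=1$ on $\mathcal E$ and $\alpha=\delta$ elsewhere. For (P1), set $\gamma=\delta$ on $\mathcal F$ and $\gamma=1$ elsewhere. For (P2), take the subset to be $\mathcal F$. Let $\mathcal I$ be the set of unknown points, let $H$ be the system matrix on $\mathcal I$, and put $f=(D\hat b)|_{\mathcal I}$.

For $W$ supported in $\mathcal I$, in both problems,
$$
\langle HW,W\rangle\ge\|DW\|_{\mathcal E}^2+\|W\|_{\mathcal I\setminus\mathcal F}^2,\qquad
\|W\|_{\mathcal F}\le\|D_{\mathcal{EF}}^{-1}\|\big(\|DW\|_{\mathcal E}+12\|W\|_{\mathcal I\setminus\mathcal F}\big).
$$
Thus $\|H^{-1}\|\le(m\kappa)^C$, uniformly for $\delta\le1$. Since $\mathbf 1_{\mathcal E}DU^*=\hat b$ and $\|D\|\le12$, we also have $\|HU^*-f\|\le145\,\delta\|U^*\|$.

Any approximation of $H^{-1}f$ with relative error at most $\delta$ is therefore within $\delta(m\kappa)^C\|x\|$ of $U^*$. A sufficiently large exponent in the definition of $\delta$ completes the proof. ∎

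## 5. Conclusions

Under polynomial bounds on the data and on the stability constant, the augmented formulation of (1) can be solved at quasi-linear cost with no regularity of the coefficients, for $\beta\ge0$ subject to (3). For $\beta=0$ the cost has the same order as one FFT Poisson solve. For the classical schemes in Corollary 1, the stability bound follows from the coefficient bounds alone. Theorem 3 indicates that the result depends on the particular structure of (1) and on the dimension of the boundary.

These are operation counts for the discrete systems in exact arithmetic. The powers of $\Lambda$ are large, and we have not implemented the algorithms or analyzed rounding errors. Reducing these powers, and deciding when the closure of [1] is polynomially stable for rough $\alpha$, remain open.

## Appendix A. Proofs of auxiliary lemmas

*Proof of Lemma 1.* The parent of a leaf $Q$ of side $\ell$ was split, so $\operatorname{dist}(Q,\Sigma)\le(2\lambda+1)\ell$. If an adjacent leaf $Q'$ has side $\ell'>\ell$, then $Q'$ is large and
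$$
\lambda\ell'<\operatorname{dist}(Q',\Sigma)\le p+\ell+(2\lambda+1)\ell\le(2\lambda+3)\ell.
$$
Since $\lambda\ge4$, this forces $\ell'=2\ell$. The bound on the number of adjacent leaves follows.

Leaves of side $\ell$ that meet a cube of side $\rho\ge\ell$ lie within $C\ell$ of the part of $\Sigma$ in a cube of side $C\rho$. Assumption (A1) bounds their number by $C(\rho/\ell)^{d-1}$. Summing over $\ell=p,2p,\dots$ bounds $n_L$. ∎

*Proof of Lemma 2.* Let $z_Q$ be the corner of $Q$ with the smallest coordinates. By Lemma 1, each leaf is coupled to $O(1)$ others, and coupled leaves satisfy
$$
|z_Q-z_{Q'}|\le C_3\min\{\ell(Q),\ell(Q')\}.
$$

We build a binary dissection tree. A node $u$ carries a box and a set $\mathcal W_u$ of leaves whose corners lie in that box. The root carries the initial cube and all leaves. If $|\mathcal W_u|\le1$, put $\mathcal S_u=\mathcal W_u$ and stop.

Otherwise, let $\rho$ be the longest side of the box, say in direction $i$. Cut that side at a point $y$ of its middle third, and put
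$$
\mathcal S_u=\{Q\in\mathcal W_u:\ |z_{Q,i}-y|\le C_3\ell(Q)\}.
$$
The remaining leaves are passed to the two children according to their side of the cut. There is no coupling between the two children.

Put $w=|\mathcal W_u|$. The average of $|\mathcal S_u|$ over $y$ is at most $C\sum_{Q\in\mathcal W_u}\min\{1,\ell(Q)/\rho\}$. We split this sum into three parts.

- Leaves with $\ell(Q)\le\rho/\sqrt w$ contribute at most $\sqrt w$.
- By Lemma 1 and $d\le3$, leaves of a given side $\ell\in(\rho/\sqrt w,\rho]$ contribute at most $C\rho/\ell$. The sum over dyadic $\ell$ is at most $C\sqrt w$.
- At most one leaf with $\ell(Q)>\rho$ has its corner in the box.

So some $y$ gives $|\mathcal S_u|\le C\sqrt w$, and it can be found by sorting. After every $d$ cuts the longest side is at most $2/3$ of its previous value. The tree therefore has $\nu=O(\log N)$ levels.

Eliminate the sets $\mathcal S_u$ in postorder. When $\mathcal S_u$ is eliminated, it is coupled only within a front $\mathcal G_u$. This front consists of $\mathcal S_u$ and those leaves in the separators of its ancestors that were originally coupled to $\mathcal W_u$. All pivot blocks are positive definite, so this step and the associated substitutions cost $O((k|\mathcal G_u|)^\omega)$.

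The sets $\mathcal W_u$ on one level are disjoint. Since the degree is bounded, for each fixed node $v$ the sum of $|\mathcal G_u\cap\mathcal S_v|$ over the nodes $u$ of one level is at most $C|\mathcal S_v|$. Each front meets at most $\nu$ separators, so Hölder's inequality gives
$$
\sum_u|\mathcal G_u|^\omega\le\nu^{\omega-1}\sum_{v,u}|\mathcal G_u\cap\mathcal S_v|^\omega
\le C\nu^\omega\sum_v|\mathcal W_v|^{\omega/2}\le C\nu^{\omega+1}n_L^{\omega/2}.
$$
The last step uses disjointness on each level and $\omega\ge2$. ∎

*Proof of Lemma 3.* We have $K=L+c-\frac\theta{12}Dc$. By (2) and (3),
$$
\tfrac\theta{12}|\langle cW,DW'\rangle|\le\tfrac1{\sqrt3}\|c^{1/2}W\|\,\|D^{1/2}W'\|.
$$
This gives the upper bound in (9). With $x=\|D^{1/2}W\|$ and $y=\|c^{1/2}W\|$, it also gives
$$
\langle KW,W\rangle\ge\tfrac13x^2+y^2-\tfrac1{\sqrt3}xy\ge\tfrac16x^2+\tfrac12y^2 ,
$$
which proves the lower bound.

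For (10), choose a cutoff $\eta$ that equals 1 on $Q_{s+1}$, vanishes outside $Q_{s+t-1}$, and has Lipschitz constant at most $2/t$. Since $\langle KW,\eta^2W\rangle=0$,
$$
\langle K\eta W,\eta W\rangle=\sum_{x,y}K_{xy}\,\eta_x(\eta_y-\eta_x)W_xW_y .
$$
Only pairs $x,y\in Q_{s+t}$ at distance one contribute. Put $\mu=t^{-1}\|W\|_{Q_{s+t}}$.

By symmetry, the contribution of $L$ is
$$
-\tfrac12\sum_{x,y}L_{xy}(\eta_x-\eta_y)^2W_xW_y,
$$
which is at most $C\mu^2$ in absolute value. The off-diagonal entries of $Mc$ are $\theta c_y/12$ for neighbors along a grid line, and zero otherwise. Write $\eta_x=\eta_y+(\eta_x-\eta_y)$ and use $\theta c\le4$. Their contribution is at most $C\mu\|c^{1/2}\eta W\|+C\mu^2$.

By (9), $|\eta W|_c^2\le C\mu|\eta W|_c+C\mu^2$, and hence $|\eta W|_c\le C\mu$. Since $\eta=1$ on $Q_{s+1}$, we have $\|\partial_iW\|_{Q_s}\le|\eta W|_c$. This proves (10). ∎
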